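# A Sharp Lower Bound on the Total Work of the Proximal Augmented Lagrangian Method for Non-Convex Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal augmented Lagrangian method (PALM) converges Q-linearly under the second-order sufficient condition and calmness of the multiplier mapping, when its subproblems are solved to a tolerance $o(r_k)$, where $r_k$ is the KKT residual. This paper shows that, for bounded penalty parameters, no inner solver using a projection oracle turns this into a dimension-independent linear rate in total work. Consider tolerances $\delta_kr_k/c_k$, where the penalties $c_k$ are large and the $\delta_k$ are small and decrease at most geometrically. We construct quadratic programs over polyhedral cones, with uniformly bounded constants and polynomially large dimension, on which the first $n$ iterations require $\Omega(\sum_{k<n}\delta_k^{-2})$ projections onto the cone. The bound holds arbitrarily close to the solution, for randomized algorithms that keep all past information and receive all generalized Jacobians of the projection at nonzero points. For bounded penalties, gradient descent attains it.

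**Key words:** proximal augmented Lagrangian method, second-order sufficient condition, conic programming, oracle complexity, lower bound.

**MSC 2010:** 90C30, 90C60

## 1. Introduction

Let $X$ and $H$ be Euclidean spaces. We study the problem
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{1.1}$$
where $f$ and $g$ are twice continuously differentiable and $K\subset H$ is closed, convex and $\mathcal C^2$-cone reducible [1]. Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$, and its augmented Lagrangian is
$$\mathcal L(x,\lambda,c)=f(x)+\frac c2\operatorname{dist}^2\big(g(x)+c^{-1}\lambda,K\big)-\frac1{2c}\|\lambda\|^2 .$$
From $z^k=(x^k,\lambda^k)$, with a penalty $c_k>0$ and a tolerance $\epsilon_k\ge0$, PALM finds $x^{k+1}$ such that
$$\|\nabla\phi_k(x^{k+1})\|\le\epsilon_k,\qquad \phi_k(x):=\mathcal L(x,\lambda^k,c_k)+\frac1{2c_k}\|x-x^k\|^2 . \tag{1.2}$$
It then sets
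$$y^{k+1}=\Pi_K\big(g(x^{k+1})+c_k^{-1}\lambda^k\big),\qquad \lambda^{k+1}=\lambda^k+c_k\big(g(x^{k+1})-y^{k+1}\big). \tag{1.3}$$
Progress is measured by $r_k:=r(z^k)$, where
$$r(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|g(x)-\Pi_K(g(x)+\lambda)\| .$$

PALM goes back to Rockafellar [8]. For non-convex problems, the local theory of multiplier methods has moved toward weaker assumptions. Sun, Sun and Zhang [9] treated semidefinite constraints under nondegeneracy and the strong second-order sufficient condition. Fernández and Solodov [3] showed that the ordinary second-order sufficient condition (SOSC) is enough in nonlinear programming. Hang and Sarabi [4] extended this to composite problems with a calm multiplier mapping, and Izmailov and Solodov [5] covered the proximal variant in nonlinear programming. Most recently, Zhang and Zhang [12, Theorem 3.1] established local Q-linear convergence of PALM for (1.1) under SOSC and calmness of the multiplier mapping. Their theorem takes large penalties and $\epsilon_k=\sigma(r_k)r_k$ with $\sigma(t)\to0$ as $t\downarrow0$.

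These results count outer iterations. Under the strong condition this loses little, because the subproblems are locally strongly convex. Under SOSC they need not be convex. Still, all of them are built from the same data, so one may hope that work spent on one subproblem can be reused in the next. Our aim is to decide whether the Q-linear rate in [12] can be strengthened to a linear rate in total work.

With the scaling used in [8], write the tolerance as
$$\epsilon_k\le\delta_k\,r_k/c_k. \tag{1.4}$$
We work with a class of quadratic programs over polyhedral cones. Its members satisfy the hypotheses of [12] with constants independent of the dimension. For large penalties and small $\delta_k$ that decrease at most geometrically, Theorem 3.1 shows that $n$ iterations cost $\Omega(\sum_{k<n}\delta_k^{-2})$ projections in the worst case. This applies to first-order and semismooth Newton solvers alike. Theorem 3.2 gives the matching upper bound for bounded penalties.

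With bounded penalties, the worst-case cost of reaching accuracy $\varepsilon$ from a small ball around the solution is then as follows (Corollary 3.1).

| Relative tolerance $\epsilon_k/r_k$ | Number of projections |
|---|---|
| a suitable constant | $O(\log(1/\varepsilon))$ |
| any $\sigma(r_k)\to0$ | never $O(\log(1/\varepsilon))$ |
| $\log^{-\theta}(1/r_k)$ | $\Theta(\log^{1+2\theta}(1/\varepsilon))$ |
| $r_k^{\theta}$ | $\Theta(\varepsilon^{-2\theta})$ |

Under the strong second-order condition, the last entry drops to $O(\log^2(1/\varepsilon))$.

The closest earlier lower bounds concern a single problem. Carmon, Duchi, Hinder and Sidford [2] proved that an $\varepsilon$-stationary point of a smooth function costs $\Omega(\varepsilon^{-2})$ evaluations. The preprint [13] proves an $\Omega(\varepsilon^{-2})$ projection bound for deterministic algorithms, with a known concave quadratic objective and an unknown convex set. We use the technique of hiding a chain of random directions, developed in [7, 10, 2], and our hard subproblems share the concave structure of [13].

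Bounds for a single problem do not add up along a run. They leave room for $n$ iterations with tolerance $\delta$ to cost $O(n+\delta^{-2})$. The new ingredient here is one fixed problem on which the dynamics of PALM lead every run to a fresh hard subproblem in each iteration, and on which these subproblems cannot be explored in parallel. Global upper bounds for proximal augmented Lagrangian methods, such as [11], address a different regime.

Section 2 introduces the problem class and the oracle. Section 3 contains the construction and the two bounds, and Section 4 concludes.

## 2. Notations and preliminaries

We write $\mathbb B$ for the closed unit ball, $\mathcal N_K$ for the normal cone, and $K^\circ$ for the polar of a cone $K$. Every step of PALM satisfies
$$\lambda^{k+1}\in\mathcal N_K(y^{k+1}),\qquad \nabla\phi_k(x^{k+1})=\nabla_xL(z^{k+1})+c_k^{-1}(x^{k+1}-x^k). \tag{2.1}$$
The map $y\mapsto y-\Pi_K(y+\lambda^{k+1})$ is nonexpansive and vanishes at $y^{k+1}$. Hence
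$$r_{k+1}\le\epsilon_k+2c_k^{-1}\|z^{k+1}-z^k\|. \tag{2.2}$$

### 2.1 Second-order sufficiency and calmness

Let $\bar z=(\bar x,\bar\lambda)$ be a KKT point, and let $\Lambda(\bar x)$ be the multiplier set. SOSC holds at $\bar z$ if
$$\langle\nabla^2_{xx}L(\bar z)d,d\rangle-\sup\{\langle\bar\lambda,w\rangle: w\in\mathcal T_K^2(g(\bar x),g'(\bar x)d)\}>0$$
for every nonzero critical direction $d$. Here $\mathcal T^2_K$ is the second-order tangent set, and the supremum is zero when $K$ is polyhedral. The multiplier mapping sends $(s_1,s_2)$ to
$$\{\lambda:\ \nabla_xL(\bar x,\lambda)=s_1,\ \lambda\in\mathcal N_K(g(\bar x)-s_2)\}.$$

The following facts are [12, Theorem 2.1 and Propositions 2.1–2.2], which build on [4, 6]. We need them only for the upper bound on general problems.

**Proposition 2.1.** *Suppose that SOSC holds at $\bar z$ and that the multiplier mapping is calm at the origin for $\bar\lambda$. Then there are $\kappa,\ell_1,c_*>0$ such that*
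$$\mathcal L(x,\mu,c)\ge\mathcal L(\bar x,\mu,c)+\frac\kappa2\|x-\bar x\|^2,\qquad \|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda(\bar x))\le\ell_1 r(x,\lambda) \tag{2.3}$$
*for all $(x,\lambda)$ near $\bar z$, all $\mu\in\Lambda(\bar x)$ near $\bar\lambda$, and all $c\ge c_*$.*

### 2.2 A class of quadratic conic programs

**Definition 2.1.** For $M\ge1$, the class $\mathcal Q(M)$ consists of the problems (1.1), in any dimension, with $X=H$, $f(x)=\frac12\langle x,Qx\rangle$, $g(x)=Ax$ and $K$ a polyhedral cone, where $Q$ is symmetric and
$$\|Q\|,\ \|A\|,\ \|A^{-1}\|\le M,\qquad \langle x,Qx\rangle\ge\|x\|^2/M\quad\text{whenever }Ax\in K .$$

For these problems $\bar z=0$ is a KKT point at which SOSC holds. Since $A$ is invertible, the constraint is nondegenerate and the multiplier mapping is calm. Thus the hypotheses of [12] hold. They hold uniformly and globally, in the following sense.

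**Proposition 2.2.** *There is $\ell\ge1$, depending only on $M$, such that every problem in $\mathcal Q(M)$ has these properties.*

*(a) $\ell^{-1}r(z)\le\|z\|\le\ell\, r(z)$ for all $z$.*

*(b) $\mathcal L(x,0,c)\ge\|x\|^2/(8M)$ for all $x$ and all $c\ge4M^5$.*

*(c) If $c_k\ge2\ell$ and $\epsilon_k\le r_k/c_k$, then $\|z^{k+1}\|\le\ell\|z^k\|/c_k$.*

**Proof.** Let $\lambda\in\mathcal N_K(y)$, and put $s_1=Qx+A^*\lambda$, $s_2=Ax-y$ and $p=A^{-1}y$. Since $\langle\lambda,y\rangle=0$,
$$\|p\|^2/M\le\langle p,Qp\rangle=\langle p,\,s_1-QA^{-1}s_2\rangle .$$
This bounds $p$, hence $x$, and hence $\lambda=(A^*)^{-1}(s_1-Qx)$. So there is $\ell_0=\ell_0(M)$ with
$$\|(x,\lambda)\|\le\ell_0(\|s_1\|+\|s_2\|). \tag{2.4}$$

For arbitrary $(x,\lambda)$, apply (2.4) with $y=\Pi_K(Ax+\lambda)$ and the normal vector $\lambda+Ax-y$. This gives the second inequality in (a). The first follows from the Lipschitz continuity of $r$.

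By (1.3), (2.1) and (2.4),
$$\|z^{k+1}\|\le\ell_0\big(r_k+2\|z^{k+1}\|+2\|z^k\|\big)/c_k .$$
This gives (c) after enlarging $\ell$.

For (b), let $p=A^{-1}\Pi_K(Ax)$. Then $\|x-p\|\le M\operatorname{dist}(Ax,K)$ and
$$f(x)\ge\frac{\|p\|^2}{2M}-M\|p\|\|x-p\|-\frac M2\|x-p\|^2\ge\frac{\|p\|^2}{4M}-\Big(M^3+\frac M2\Big)\|x-p\|^2 .$$
The penalty term is at least $2M^3\|x-p\|^2$. Adding it gives
$$\mathcal L(x,0,c)\ge\frac{\|p\|^2+\|x-p\|^2}{4M}\ge\frac{\|x\|^2}{8M}.\qquad\square$$

Under (c), the localization condition $\|z^{k+1}-z^k\|=O(r_k)$ imposed in [12] holds automatically.

### 2.3 The oracle model

An *algorithm* knows $f$, $g$ and $z^0$. It may use randomness and unlimited computation and memory. It learns about $K$ only through *calls*. A call at $w\neq0$ returns $\Pi_K(w)$ and the entire directional derivative $\Pi_K'(w;\cdot)$.

For polyhedral $K$, this answer describes $\Pi_K$ on a neighborhood of $w$, so it contains every generalized Jacobian at $w$. The origin is excluded because $\Pi_K(0)=0$ is known, while $\Pi_K'(0;\cdot)=\Pi_K$ would disclose the whole cone. The model covers gradient, quasi-Newton and semismooth Newton solvers, with arbitrary warm starts.

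## 3. Complexity analysis for PALM

Fix $M\ge10^6$, take $\ell$ from Proposition 2.2, and put
$$D=12\ell M^3,\qquad \eta=(DM^3)^{-1}.$$
Let $n\ge1$, and let $\delta_0,\dots,\delta_{n-1}$ satisfy
$$0<\delta_k\le\eta,\qquad \delta_{k+1}\ge5\delta_k/M . \tag{3.1}$$

**Definition 3.1.** A sequence $z^0,\dots,z^k$ with $k\le n$ is an *admissible run* if it satisfies (1.2)–(1.4) for some penalties $c_j\ge1/\eta$.

Admissible runs exist, because $\phi_k$ is coercive by Proposition 2.2(b). We place no restriction on which approximate stationary points a run selects.

### 3.1 The hard problems

Set
$$T_k=\lfloor(200D\delta_{k-1})^{-2}\rfloor,\qquad h_k=\frac1{20\sqrt{T_k}},\qquad N_k=\sum_{l\le k}(T_l+1),\qquad N=N_n,$$
$$\rho=\min_k\delta_k^2,\qquad \zeta=\frac{\rho^2}{80M^2N^{3/2}},\qquad m=\lceil4N^2/\zeta^2\rceil .$$
Let $X=H=\mathbb R\times\mathbb R\times X_3\times X_4$, where $X_3=\mathbb R\times(\mathbb R^m)^n$ and $X_4=(\mathbb R^m)^{T_1+\dots+T_n}$. With respect to these four blocks, define
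$$Q=\operatorname{diag}(M,-M,0,-I),\qquad A=\operatorname{diag}(M,\sqrt M,\sqrt2\,I,MI).$$

Let $b_0$ be the unit vector of the factor $\mathbb R$ of $X_3$. In each copy of $\mathbb R^m$, choose one coordinate vector. The chosen vectors are denoted by $b_1,\dots,b_n\in X_3$ and $u_{k,j}\in X_4$, for $1\le k\le n$ and $1\le j\le T_k$. They are the only data hidden from the algorithm.

*Stage $k$* consists of $T+2$ vectors. With $T=T_k$, $h=h_k$ and $u_j=u_{k,j}$, they are
$$\begin{aligned}
v_{k,j}&=\big(1,\ (-1)^k/M,\ b_{k-1},\ 2h(u_1+\dots+u_{j-1})+hu_j\big),\qquad 1\le j\le T,\\
v_{k,T+1}&=\big(1,\ (-1)^k/M,\ b_{k-1},\ 2h(u_1+\dots+u_{T-1})+\tfrac1{10}u_T\big),\\
v_{k,T+2}&=\big(1,\ (-1)^k/M,\ b_{k-1}+b_k,\ 2h(u_1+\dots+u_{T-1})+\tfrac15u_T\big).
\end{aligned}$$
These vectors and $v_\pm=(1,\pm1/M,0,0)$ are the *generators*. The *sign* of a generator is the sign of its second component. Every generator $v$ satisfies $\|v_3\|\le\sqrt2$, $\|v_4\|\le1/4$ and $\|v\|\le2$.

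List the hidden vectors as $d_1,\dots,d_N$ in the order
$$u_{1,1},\dots,u_{1,T_1},\ b_1,\ u_{2,1},\dots,u_{2,T_2},\ b_2,\ \dots,\ b_n .$$
In particular $d_{N_k}=b_k$. The *level* $\iota(v)$ of a generator is the largest $i$ with $\langle v,d_i\rangle\ne0$, and $\iota(v_\pm)=0$. Put $\rho_v=\rho\,(1-\iota(v)/(2N))$.

Fix a polytope $P$ with $(1-\zeta^2/2)\mathbb B\subset P\subset\mathbb B$, independently of the hidden vectors. Define
$$K=\Big\{\sum_v\alpha_v(Av+\rho_v\pi_v):\ \alpha_v\ge0,\ \pi_v\in P\Big\}. \tag{3.2}$$
Let $K_i$ be defined in the same way from the generators of level at most $i$. Then $K_i$ depends on the hidden vectors only through $d_1,\dots,d_i$.

The cone $K$ is polyhedral. If $Ax$ has the form (3.2) and $\tau=\sum\alpha_v$, then
$$x_1\ge0.99\tau,\qquad |x_2|\le2\tau/M,\qquad \|x_4\|\le\tau/2,\qquad \|x\|\le3\tau .$$
Hence $\langle x,Qx\rangle\ge M\tau^2/2\ge\|x\|^2$, and the problem belongs to $\mathcal Q(M)$.

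The starting point is
$$x^0=\omega_0\,(0,0,b_0,0),\qquad \lambda^0=\omega_0\,(-2,M^{3/2},0,0), \tag{3.3}$$
where $\omega_0>0$ is arbitrary.

The blocks have different roles. The first two make the multiplier oscillate, so that the sign of the active generators alternates. In the third, the proximal term remembers $b_k$ and thereby selects stage $k+1$. In the fourth, concavity pushes the iterate to the last generator of that stage, which contains $b_{k+1}$. The next proposition will imply that a call reveals at most one new hidden vector.

**Proposition 3.1.** *Let $1\le i\le N$. Then $\Pi_K=\Pi_{K_i}$ on the open set*
$$\Omega_i=\{w:\ \langle w,d_l\rangle<\zeta\|w\|\ \text{ for all }l\ge i\}.$$

**Proof.** We first claim that each generator $v$ of level greater than $i$ has a companion generator $v'$ of level at most $i$ such that
$$A(v-v')=\sum_{l\ge i}t_ld_l,\qquad t_l\ge0,\qquad \sum_l t_l\le4M\sqrt N. \tag{3.4}$$
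Suppose that $d_i$ is one of $u_{k,1},\dots,u_{k,T_k},b_k$. If $v$ belongs to a stage after $k$, take for $v'$ the generator $v_\pm$ of the same sign. Otherwise $v$ belongs to stage $k$ and $d_i=u_{k,j}$ for some $j$, and we take $v'=v_{k,j}$. In both cases $v-v'$ is a nonnegative combination of the $d_l$ with $l\ge i$. Since $A$ multiplies each $d_l$ by a positive number and $\|A(v-v')\|\le4M$, the claim follows.

Let $w\in\Omega_i$, $y=\Pi_{K_i}(w)$ and $\mu=w-y$. Then $y\in K$, $\mu\perp y$ and $\mu\in K_i^\circ$. It therefore suffices to show that $\mu\in K^\circ$. We may assume $\mu\ne0$. Put
$$\hat\mu=\mu/\|\mu\|,\qquad s=\max_{\pi\in P}\langle\hat\mu,\pi\rangle\ge1-\zeta^2/2 .$$

Write $y=\sum\alpha_v(Av+\rho_v\pi_v)$, using generators of level at most $i$. If $\alpha_v>0$, complementarity gives $\langle\hat\mu,\pi_v\rangle=s$, and hence $\|\pi_v-\hat\mu\|\le\zeta$. With $t=\|\mu\|+\sum\alpha_v\rho_v$, we obtain
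$$\Big\|w-t\hat\mu-\sum\alpha_vAv\Big\|\le\zeta t,\qquad \|w\|\le t(1+4M/\rho).$$
Every generator satisfies $\langle Av,d_l\rangle\ge0$. Thus, for $l\ge i$,
$$\langle\hat\mu,d_l\rangle\le\zeta\|w\|/t+\zeta\le5M\zeta/\rho .$$

Now let $v$ have level greater than $i$, with companion $v'$. Then $\rho_{v'}-\rho_v\ge\rho/(2N)$ and $s\ge1/2$. By (3.4),
$$\langle\hat\mu,Av\rangle+\rho_vs\le\big[\langle\hat\mu,Av'\rangle+\rho_{v'}s\big]+\frac{20M^2\sqrt N\,\zeta}{\rho}-\frac\rho{4N}.$$
The bracket is nonpositive because $\mu\in K_i^\circ$. The last two terms cancel by the choice of $\zeta$. Hence $\mu\in K^\circ$. $\square$

We next show that every admissible run passes through one stage per iteration.

**Proposition 3.2.** *Every admissible run from (3.3) satisfies, for $1\le k\le n$,*
$$\langle x^k,b_k\rangle\ge\frac{\|x^k\|}{4M}>0,\qquad \|z^k\|\ge\frac12\|z^0\|\prod_{j<k}\frac1{2c_j}.$$

**Proof.** Put $\nu^k=A\lambda^k$ and $\omega_k=(-1)^k\nu_2^k/M^2$. Define $\xi_{-1}=0$, $\xi_0=b_0$ and $\xi_{k+1}=b_{k+1}+b_k-\frac12\xi_{k-1}$. Then
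$$\xi_k=\sum_{i=0}^k(-\tfrac12)^{\lfloor i/2\rfloor}b_{k-i},\qquad \|\xi_k\|^2\le8/3. \tag{3.5}$$
We prove by induction that $\omega_k>0$ and that $(x,\nu):=(x^k,\nu^k)/\omega_k$ has the following properties.

* **(I1)** $|x_1|\le2$, $\ |\nu_1|\le2M$, $\ |x_2|\le2M$, $\ \|x_4\|\le1/3$ and $\|\nu_4\|\le1$.
* **(I2)** $\|x_3-\xi_k\|\le1/500$ and $\|\nu_3-\xi_{k-1}\|\le1/400$.
* **(I3)** $|\langle x,u\rangle|\le D\delta_k$ and $|\langle\nu,u\rangle|\le MD\delta_k$ for every $u=u_{l,j}$ with $l>k$.

These hold for $k=0$, and (I3) is void for $k=n$. Assume that they hold for some $k<n$.

*Step 1: the rescaled iteration.* Put $\gamma=1/c_k$, $E=D\delta_k$, $B=A^{-2}$ and
$$(x^+,\nu^+,p,e)=\frac{c_k}{\omega_k}\big(x^{k+1},\ \nu^{k+1},\ A^{-1}y^{k+1},\ \nabla\phi_k(x^{k+1})\big).$$
Then (1.3) and (2.1) become
$$x^+=p-B\nu+\gamma B\nu^+,\qquad \nu^+=x-(Q+\gamma I)x^++e. \tag{3.6}$$
Write $Ap$ in the form (3.2), and set $\tau=\sum\alpha_v$ and $\bar p=\sum\alpha_vv$. Call a generator $v$ *active* if $\alpha_v>0$.

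The induction hypothesis gives $\|(x,\nu)\|\le2M^2$, and so $\|z^k\|\le2M^2\omega_k$. Proposition 2.2(a),(c) and (3.6) then give
$$\|e\|\le E,\qquad \|x^+\|\le D,\qquad \|\nu^+\|\le D,\qquad \tau\le2p_1\le D .$$
Consequently,
$$\|p-\bar p\|\le D\rho\le\min\{E/M,\,E^2\}. \tag{3.7}$$
Since $\lambda^{k+1}\in\mathcal N_K(y^{k+1})$ and $0\in P$,
$$\langle\nu^+,v\rangle\le0\ \text{ for all }v,\qquad \langle\nu^+,v\rangle\ge-D\rho\ \text{ for active }v. \tag{3.8}$$

Each of $\|e\|$, $\|p-\bar p\|$, $\gamma\|x^+\|$ and $\gamma\|\nu^+\|$ is at most $D\eta=M^{-3}$. Let $\doteq$ denote equality up to a remainder of norm at most $1/M$. Then (3.6) reads
$$\begin{aligned}
x_1^+&\doteq\tau-\nu_1/M^2, & \nu_1^+&\doteq x_1-M\tau+\nu_1/M,\\
x_2^+&\doteq\bar p_2-\nu_2/M, & \nu_2^+&\doteq x_2+M\bar p_2-\nu_2,\\
x_3^+&\doteq\bar p_3-\nu_3/2, & \nu_3^+&\doteq x_3,\\
x_4^+&\doteq\bar p_4-\nu_4/M^2,\qquad & \nu_4^+&\doteq x_4+\bar p_4-\nu_4/M^2 .
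\end{aligned} \tag{3.9}$$

*Step 2: the active generators have sign $(-1)^{k+1}$.* Recall that $\nu_2=(-1)^kM^2$, $|\bar p_2|\le\tau/M$ and $\|\bar p_4\|\le\tau/4$. From (3.9),
$$|\nu_1^++M\tau|\le5,\qquad |\nu_2^++\nu_2|\le2M+\tau+1,\qquad \|\nu_3^+\|\le2,\qquad \|\nu_4^+\|\le\tfrac13+\tfrac\tau4+\tfrac2M .$$
Hence a generator $v$ of sign $\chi$ satisfies
$$\big|\langle\nu^+,v\rangle-M\big((-1)^{k+1}\chi-\tau\big)\big|\le12+\tau/10. \tag{3.10}$$

Apply the first part of (3.8) to a generator of sign $(-1)^{k+1}$. With (3.10), this gives $\tau\ge1-13/M$, so some generator is active. The second part of (3.8) and (3.10) show that every active generator has sign $(-1)^{k+1}$, and that $\tau\le1+13/M$. Thus, with $\omega^+:=(-1)^{k+1}\nu_2^+/M^2$,
$$|\tau-1|\le13/M,\qquad |\omega^+-1|\le3/M,\qquad \|\nu_4^+\|\le0.6. \tag{3.11}$$

*Step 3: the active generators belong to stage $k+1$.* Generators of the same sign agree in their first two components. For those of sign $(-1)^{k+1}$, formula (3.5) gives the following values of $\langle\xi_k,v_3\rangle$:

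* $1$ in stage $k+1$;
* $0$ in later stages and for $v_\pm$;
* $(-\frac12)^{i+1}$ or $\frac12(-\frac12)^i$ in stage $k-1-2i$, for $i\ge0$.

In particular, the value is at most $1/2$ outside stage $k+1$. By (I2), (3.9) and (3.11),
$$\big|\langle\nu_3^+,v_3\rangle+\langle\nu_4^+,v_4\rangle-\langle\xi_k,v_3\rangle\big|\le0.003+0.15 .$$
So $\langle\nu^+,v\rangle$ is larger in stage $k+1$ than at any other generator of this sign, by at least $0.19>D\rho$. By (3.8), no generator outside stage $k+1$ is active.

*Step 4: only the last generator of stage $k+1$ is active.* For $u=u_{l,j}$ with $l>k$, write $x_u=\langle x,u\rangle$, and similarly for other vectors. Let
$$\vartheta=1-\gamma(1-\gamma)M^{-2}\in[0.99,1].$$
Eliminating $x_u^+$ from (3.6) gives
$$\vartheta\nu_u^+-(1-\gamma)\bar p_u=x_u+e_u+(1-\gamma)\big(p_u-\bar p_u-M^{-2}\nu_u\big).$$
By (I3) and (3.7),
$$|\vartheta\nu_u^+-(1-\gamma)\bar p_u|\le3E. \tag{3.12}$$

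Abbreviate $T=T_{k+1}$, $h=h_{k+1}$, $u_j=u_{k+1,j}$ and $v^j=v_{k+1,j}$. The definition of $T$ gives $10E\le h\le1/20$, and (3.11) gives $(1-\gamma)\tau\ge0.9$. Let $j$ be the smallest index for which $v^j$ is active, and suppose that $j\le T+1$. There are three cases.

* If $j<T$, then $v^{j+1}-v^j=h(u_j+u_{j+1})$. Also $\bar p_{u_j}\ge h\tau$ and $\bar p_{u_{j+1}}\ge0$. By (3.12),
$$\langle\nu^+,v^{j+1}-v^j\rangle\ge h(0.9h-6E)\ge0.3h^2 .$$
* If $j=T$, then $v^{j+1}-v^j=(\frac1{10}-h)u_T$ and $\bar p_{u_T}\ge h\tau$. Hence
$$\langle\nu^+,v^{j+1}-v^j\rangle\ge h(0.9h-3E)\ge0.6h^2 .$$
* If $j=T+1$, then $v^{j+1}-v^j=\frac1{10}u_T+b_{k+1}$ and $\bar p_{u_T}\ge\tau/10$. Since $\xi_k\perp b_{k+1}$, we have $|\langle\nu^+,b_{k+1}\rangle|\le0.0021$. Hence
$$\langle\nu^+,v^{j+1}-v^j\rangle\ge\tfrac1{10}(0.09-3E)-0.0021\ge0.005\ge h^2 .$$

In every case the increment is at least $0.3h^2\ge30E^2>D\rho$. This contradicts (3.8). Therefore $\bar p=\tau v_{k+1,T+2}$.

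*Step 5: closing the induction.* We have $\omega_{k+1}=\omega^+\omega_k/c_k>0$, and the next normalized pair is $(x^+,\nu^+)/\omega^+$. By (3.9) and (3.11),
$$|x_1^+|\le1.1,\qquad |\nu_1^+|\le1.1M,\qquad |x_2^+|\le M+1,\qquad \|x_4^+\|\le0.26,\qquad \|\nu_4^+\|\le0.6 .$$
This gives (I1).

Since $\bar p_3=\tau(b_k+b_{k+1})$,
$$\|x_3^+-\xi_{k+1}\|\le\frac1{800}+\frac{20}M,\qquad \|\nu_3^+-\xi_k\|\le\frac1{500}+\frac1M .$$
Division by $\omega^+$ moves $x_3^+$ and $\nu_3^+$ by at most $7/M$, so (I2) follows.

Finally, let $u=u_{l,j}$ with $l>k+1$. Then $\bar p_u=0$, and (3.12) gives $|\nu_u^+|\le4E$. From (3.6), (3.7) and (I3) we get $|x_u^+|\le3E/M$. Since $D\delta_{k+1}\ge5E/M$ by (3.1), property (I3) follows. This completes the induction.

Properties (I1) and (I2) give $\langle x^k,b_k\rangle\ge0.99\,\omega_k$ and $\|x^k\|\le3M\omega_k$, which is the first assertion. The second follows from
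$$\|z^k\|\ge|\lambda_2^k|=M^{3/2}\omega_k,\qquad \omega_{k+1}\ge\frac{\omega_k}{2c_k},\qquad \|z^0\|\le2M^{3/2}\omega_0 .\qquad\square$$

### 3.2 Lower and upper bounds

**Theorem 3.1 (Lower bound).** *Let $M\ge10^6$. There are $a,\eta>0$, depending only on $M$, with the following property. For every sequence $\delta_0,\dots,\delta_{n-1}$ satisfying (3.1), there is a finite family $\mathcal F\subset\mathcal Q(M)$ with common $f$ and $g$, whose dimension is polynomial in $\sum_{j<n}\delta_j^{-2}$. For every $R>0$, there is a starting point $z^0$ of norm $R$ such that the following holds for each $1\le k\le n$.*

*If an algorithm makes fewer than*
$$a\sum_{j=0}^{k-1}\delta_j^{-2}$$
*calls on a uniformly random member of $\mathcal F$, then the probability that its output is the primal iterate $x^k$ of some admissible run from $z^0$ is at most $1/4$.*

**Proof.** Let $\mathcal F$ consist of the problems of Section 3.1, for all choices of the hidden vectors. For a uniformly random member, $d_1,\dots,d_N$ are independent and uniformly distributed. Since $\rho^{-1}=O(N)$, the dimension $3+mN$ is $O(N^{10})$. Choose $\omega_0$ in (3.3) so that $\|z^0\|=R$.

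Put $a=(200D)^{-2}$. Then $N_k\ge a\sum_{j<k}\delta_j^{-2}$, so the algorithm makes at most $N_k-1$ calls. Fix its random seed. Consider a modified execution in which the $i$-th call is answered with $K_i$ in place of $K$, and which is stopped after at most $N_k-1$ calls. In this execution the $i$-th query $w^i$ depends only on $d_1,\dots,d_{i-1}$. The output $x$ depends only on $d_1,\dots,d_{N_k-1}$.

A fixed nonzero vector $w$ has at most $\zeta^{-2}$ coordinates that are at least $\zeta\|w\|$. Hence, for $l\ge i$, the event $\langle w^i,d_l\rangle\ge\zeta\|w^i\|$ has probability at most $1/(m\zeta^2)$. The same bound holds for the event that $x\ne0$ and $\langle x,b_k\rangle\ge\zeta\|x\|$, because $b_k=d_{N_k}$. There are at most $N^2$ such events. With probability at least $3/4$, none of them occurs.

In that case $w^i\in\Omega_i$ for every $i$. By Proposition 3.1, the maps $\Pi_K$ and $\Pi_{K_i}$ agree near $w^i$. By induction on $i$, the true execution coincides with the modified one. Its output is either zero or satisfies
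$$\langle x,b_k\rangle<\zeta\|x\|<\frac{\|x\|}{4M}.$$
By Proposition 3.2, it is not the $k$-th primal iterate of an admissible run. Averaging over the seed completes the proof. $\square$

The bound is attained by gradient descent. This holds for all problems (1.1) that satisfy the assumptions of Proposition 2.1. The proof combines the classical step count for gradient descent with a monotonicity estimate of the kind used in [12, Proposition 3.2].

**Theorem 3.2 (Upper bound).** *Under the assumptions of Proposition 2.1, there is $\bar c>0$ such that for every $\hat c\ge\bar c$ there are $R,G,C>0$ with the following property. Let $\|z^0-\bar z\|\le R$, $c_k\in[\bar c,\hat c]$, $\delta_k\in(0,1]$ and $\epsilon_k=\delta_kr_k/c_k$. Compute $x^{k+1}$ by gradient descent on $\phi_k$ with step size $1/G$, starting at $x^k$ and stopping when (1.2) holds. Then iteration $k$ uses at most $C\delta_k^{-2}$ gradients and projections, and*
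$$r_{k+1}\le r_k/2,\qquad \|z^{k+1}-z^k\|\le Cr_k .$$
*On $\mathcal Q(M)$, the number $R$ is arbitrary, $\bar c$ depends only on $M$, and $G$ and $C$ depend only on $M$ and $\hat c$.*

**Proof.** Let $z^k$ be close to $\bar z$. Write $r=r_k$ and $c=c_k$, and let $\mu$ be the projection of $\lambda^k$ onto $\Lambda(\bar x)$. Take $\bar c\ge\max\{c_*,1\}$. Near $\bar z$, the maps $\nabla\mathcal L(\cdot,\cdot,c)$ and $\nabla\phi_k$ are Lipschitz with a constant $G$ that is uniform over $c\in[\bar c,\hat c]$. Moreover, $\nabla\mathcal L(\bar x,\mu,c)=0$.

By (2.3), $\|x^k-\bar x\|+\|\lambda^k-\mu\|\le\ell_1r$. Hence there is a constant $C_1$ such that, on a fixed ball around $\bar x$,
$$\phi_k(x)-\phi_k(\bar x)\ge\frac\kappa2\|x-\bar x\|^2-C_1r\|x-\bar x\| .$$
Enlarging $C_1$, we also have
$$\|\nabla\phi_k(\bar x)\|\le C_1r,\qquad \phi_k(x^k)-\phi_k(\bar x)\le C_1r^2 .$$
Thus every point of the ball with $\phi_k(x)\le\phi_k(x^k)$ lies within $O(r)$ of $\bar x$. Also, $\phi_k(x^k)$ exceeds the minimum of $\phi_k$ over the ball by $O(r^2)$.

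A gradient step from such a point has length $O(r)$. For small $r$, it stays in the ball and decreases $\phi_k$ by at least $\|\nabla\phi_k\|^2/(2G)$. So (1.2) is reached after $O(r^2/\epsilon_k^2)=O(\delta_k^{-2})$ steps. Since
$$\lambda^{k+1}-\lambda^k=c\,\nabla_\lambda\mathcal L(x^{k+1},\lambda^k,c)=O(r),$$
the estimates (2.3) also apply at $z^{k+1}$.

Let $\Delta=\|z^{k+1}-z^k\|$. By (2.2) and (2.3),
$$r_{k+1}\le(r+2\Delta)/c,\qquad \|x^{k+1}-\bar x\|\le\ell_1r_{k+1}.$$
Monotonicity of $\mathcal N_K$ gives $\langle\lambda^{k+1}-\mu,\,y^{k+1}-g(\bar x)\rangle\ge0$. Combining this with (1.3) and Taylor expansions of $L(\cdot,\lambda^{k+1})$ and $L(\cdot,\mu)$, we get
$$\begin{aligned}
c^{-1}\langle\lambda^{k+1}-\mu,\lambda^{k+1}-\lambda^k\rangle&\le\langle\lambda^{k+1}-\mu,\,g(x^{k+1})-g(\bar x)\rangle\\
&\le\langle\nabla_xL(z^{k+1}),x^{k+1}-\bar x\rangle+C_2\|x^{k+1}-\bar x\|^2\\
&\le C_3r_{k+1}^2 .
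\end{aligned}$$
Here $C_2$ and $C_3$ do not depend on $c$ or $\hat c$. Together with $\|x^{k+1}-x^k\|\le\ell_1(r+r_{k+1})$, this yields
$$\Delta^2\le\ell_1r\Delta+2\ell_1^2r^2+(C_3+2\ell_1^2)(r+2\Delta)^2/c .$$

For large $\bar c$, it follows that $\Delta\le\alpha r$ with $\alpha$ independent of $c$. After enlarging $\bar c$ once more,
$$r_{k+1}\le(1+2\alpha)r/c\le r/2 .$$
The run therefore has length at most $2\alpha r_0$, and it stays near $\bar z$ when $R$ is small. On $\mathcal Q(M)$, Proposition 2.2(a),(b) supplies (2.3) globally, and all constants have the stated dependence. $\square$

We now return to the tolerance rule of [12]. Fix $M\ge10^6$. Let $\bar c\ge1/\eta$ be a threshold from Theorem 3.2 for $\mathcal Q(M)$, and fix $\hat c\ge\bar c$. Consider runs with
$$c_k\in[\bar c,\hat c],\qquad \epsilon_k=\sigma(r_k)r_k,\qquad \lim_{t\downarrow0}\sigma(t)=0 .$$
Let $W(R,\varepsilon)$ be the least number of calls with which an algorithm can output, with probability at least $1/2$, such a run $z^0,\dots,z^k$ ending with $\|z^k\|\le\varepsilon$. The algorithm must do this for every problem in $\mathcal Q(M)$ and every $z^0$ of norm $R$.

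**Corollary 3.1.** *Let $\theta>0$. For every sufficiently small fixed $R>0$, the following hold as $\varepsilon\downarrow0$.*

*(a) For every such $\sigma$, we have $W(R,\varepsilon)/\log(1/\varepsilon)\to\infty$.*

*(b) If $\sigma(t)=\log^{-\theta}(1/t)$, then $W(R,\varepsilon)=\Theta(\log^{1+2\theta}(1/\varepsilon))$.*

*(c) If $\sigma(t)=t^\theta$, then $\sup_{R'\le R}W(R',\varepsilon)=\Theta(\varepsilon^{-2\theta})$. Moreover, $W(R,\varepsilon)=\Omega(\varepsilon^{-\theta'})$ for some $\theta'>0$.*

*In contrast, the rule $\epsilon_k=r_k/\hat c$ reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ calls.*

**Proof.** Let $\bar\sigma(t)=\sup_{0<s\le t}\sigma(s)$, and take $R$ so small that $\hat c\,\bar\sigma(\ell^2R)\le\eta$. By Proposition 2.2, every run satisfies $r_j\le\ell2^{-j}R$. It is therefore admissible for the sequence
$$\delta_0=\eta,\qquad \delta_{j}=\max\{\delta_{j-1}/2,\ \hat c\,\bar\sigma(\ell2^{-j}R)\},$$
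which satisfies (3.1).

Take $n=\lfloor\log(R/(2\varepsilon))/\log(2\hat c)\rfloor$. On the corresponding family $\mathcal F$, Proposition 3.2 gives $\|z^j\|>\varepsilon$ for $j<n$. A successful output thus contains $x^n$, and Theorem 3.1 yields
$$W(R,\varepsilon)\ge a\sum_{j<n}\delta_j^{-2}.$$

Since $\delta_j\to0$, this proves (a). In case (b) we have $\delta_j=O(j^{-\theta})$, and in case (c) we have $\delta_j=O(2^{-\min\{\theta,1\}j})$. These give the lower bounds on $W(R,\varepsilon)$. For the supremum in (c), apply Theorem 3.1 with $R'=2\varepsilon$, $n=1$ and $\delta_0=\hat c\,(2\ell\varepsilon)^\theta$.

For the upper bounds, use Theorem 3.2 and stop when $r_k\le\varepsilon/\ell$. The residual at least halves in each iteration. For nondecreasing $\sigma$, the cost is therefore
$$O\Big(\sum_{0\le i\le\log_2(\ell^2R/\varepsilon)}\sigma(2^i\varepsilon/\ell)^{-2}\Big).$$
This gives the upper bounds in (b) and (c). The last assertion follows from Theorem 3.2 with $\delta_k=c_k/\hat c$. $\square$

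**Remark 3.1.** The lower bound comes from replacing the strong second-order condition by SOSC. Suppose that the inequality in Definition 2.1 holds whenever $Ax\in S:=K-K$, which is the strong condition at $\bar z=0$. The function
$$\operatorname{dist}^2(w,K)-\operatorname{dist}^2(w,S)=\operatorname{dist}^2(\Pi_Sw,K)$$
is convex. Proposition 2.2(b), applied to $S$, then shows that $\phi_k$ is strongly convex with modulus $1/(4M)$ for $c_k\ge4M^5$. With bounded penalties, gradient descent needs only $O(1+\log(1/\delta_k))$ steps in iteration $k$. For $\sigma(t)=t^\theta$, the total is $O(\log^2(1/\varepsilon))$.

**Remark 3.2.** Theorem 3.1 bounds the cost of executing PALM, not the cost of solving (1.1) by other means. As in [2], the dimension of the hard problems grows with the bound, so nothing is claimed about the infinite tail of a run on one fixed problem. The theorem allows unbounded penalties, but it requires $c_k\epsilon_k/r_k\le\eta$. Its proof uses the proximal term, through the relation $\nu_3^+\doteq x_3$ in (3.9), and we make no claim for the classical augmented Lagrangian method. In Corollary 3.1(c), the exact exponent is determined only for the worst starting point in a ball.

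## 4. Conclusion

Under SOSC and calmness of the multiplier mapping, with large bounded penalties and small $\delta_k$ that decrease at most geometrically, the dimension-independent worst-case cost of $n$ iterations of PALM is $\Theta(\sum_{k<n}\delta_k^{-2})$ projections. Randomization, generalized Jacobians and information from earlier subproblems improve on gradient descent by at most a constant factor in this model. Hence, for bounded penalties, no tolerance $o(r_k)$ turns the Q-linear rate of [12] into a dimension-independent linear rate in total work, while a suitable fixed relative tolerance does.
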